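# UNIVERSALLY COMPATIBLE MATRICES OF MEASURES OF CONCORDANCE: A SHARP CONVERSE FOR HIERARCHICAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofert and Koike showed that a non-negative hierarchical matrix whose entries increase from the root to the leaves is compatible with every measure of concordance. We determine how far this result can be extended. Up to reordering and sign changes of the variables, no other matrix has this property, and we quantify this converse by the degree of the measures. The $d\times d$ matrices compatible with all measures of degree at most $k$ form the cut polytope if $k\le2$. For $d\ge3$, their largest root mean square distance from the signed hierarchical matrices has exact order $k^{13/14}7^{-k/2}$, with constants independent of $d$. The same order holds in the maximum norm provided that $\log d\le e^{k/4000}$. If only measures whose matrices are always positive semi-definite are considered, the root mean square order becomes $(\log k)/k$ for $k\ge2$. In that case, a power-law matrix shows that convergence in the maximum norm is not uniform in $d$.

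**Keywords.** Measures of concordance, compatibility, attainability, degree, hierarchical matrices, cut polytope, Chebyshev polynomials.

## 1 Introduction

In risk management, a matrix of pairwise dependence values is often supplied by experts before a copula model is chosen. The matrix is *compatible* with a measure of concordance if some random vector has exactly these pairwise values. Compatibility depends on the measure. For Blomqvist's beta the compatible set is the cut polytope (Hofert and Koike, 2019), and the same is true for Kendall's tau (McNeil et al., 2022). For Spearman's rho it contains all correlation matrices precisely in dimensions up to nine; see Wang and Zhang (2026) and the references therein.

Hofert and Koike (2019, Proposition 9) found matrices for which the choice of measure is irrelevant. Every *proper hierarchical matrix* is attained, for every measure of concordance, by a nested Archimedean copula. Such a matrix can thus be specified without saying which measure is meant. The class is small, however, and one would like to enlarge it.

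Much more is possible for measures of low *degree* in the sense of Edwards and Taylor (2009). Spearman's rho, Blomqvist's beta and Gini's gamma have degree one, and Kendall's tau has degree two. All measures of degree two were recently characterized by Koike and Tsunekawa (2026). Koike and Hofert (2020, Proposition 5.3) showed that the whole cut polytope is compatible with every measure of degree one. To our knowledge, the transition from the cut polytope to hierarchical matrices has not been studied.

We address four questions.

1) Which matrices are compatible with all measures of degree at most $k$? (See Section 2.)
2) How far from hierarchical can such a matrix be, in any dimension $d\ge3$? (See Section 3, where the exact order $k^{13/14}7^{-k/2}$ is found for the root mean square distance.)
3) Does this order hold for every single entry? (See Section 4: it does if $\log d\le e^{k/4000}$.)
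4) What changes if the measures are required to produce positive semi-definite matrices? (See Section 5.)

The qualitative converse is elementary. It parallels the fact that a metric is an ultrametric if all its powers are of negative type; see Faver et al. (2014). Our main contributions are the matching upper and lower bounds.

## 2 Universally compatible matrices

### 2.1 Definitions and notation

Let $M$ and $W$ be the comonotone and countermonotone copulas. A *measure of concordance* (Scarsini, 1984) is a map $\kappa$ on bivariate copulas with $\kappa(M)=1$ that is symmetric in the two variables, changes sign when one of them is reflected, is non-decreasing in the pointwise order, and is continuous under pointwise convergence. It has *degree at most $k$* if $t\mapsto\kappa(tC+(1-t)C')$ is a polynomial of degree at most $k$ for all copulas $C,C'$.

Let $\mathcal K_d(\kappa)$ be the set of matrices of pairwise values of $\kappa$ over all $d$-copulas, and set
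$$\mathcal U_{d,k}=\bigcap\{\mathcal K_d(\kappa):\kappa\text{ has degree at most }k\}.$$
The *cut polytope* $\mathcal B_d$ consists of the matrices $\mathbb E(\boldsymbol\varepsilon\boldsymbol\varepsilon^\top)$ for random vectors $\boldsymbol\varepsilon\in\{-1,1\}^d$. It equals $\mathcal K_d(\beta)$, where $\beta(C)=4C(1/2,1/2)-1$ is Blomqvist's beta (Hofert and Koike, 2019, Proposition 5).

A symmetric matrix $H\in[0,1]^{d\times d}$ with unit diagonal is *proper hierarchical* if $H_{ij}\ge\min\{H_{il},H_{lj}\}$ for all $i,j,l$. Equivalently, each relation $H_{ij}>y$, $0\le y<1$, is an equivalence relation. This is the tree definition of Hofert and Koike, with reordering and singleton groups allowed. Let $\mathcal H_d$ be the compact set of *signed hierarchical* matrices $DHD$, where $H$ is proper hierarchical and $D$ is diagonal with entries $\pm1$.

We write $f[P]=(f(P_{ij}))$, $\|A\|_2=(d^{-2}\sum_{i,j}A_{ij}^2)^{1/2}$, $\|A\|_\infty=\max_{i,j}|A_{ij}|$ and $\operatorname{dist}_p(P)=\min_{H\in\mathcal H_d}\|P-H\|_p$. The letters $c,C$ also denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

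### 2.2 Reduction to the cut polytope

A *profile* is a continuous, odd, non-decreasing function $h$ on $[-1,1]$ with $h(1)=1$. By the axioms,
$$h_\kappa(s)=\kappa\Bigl(\frac{1+s}2M+\frac{1-s}2W\Bigr)$$
is a profile. Let $\mathcal F_k$ be the set of polynomial profiles of degree at most $k$. These are strictly increasing. The next proof uses the mixtures of extremal copulas employed by Huber and Marić (2015), Hofert and Koike (2019) and McNeil et al. (2022).

**Proposition 1 (Characterization of $\mathcal U_{d,k}$).** Every measure of concordance satisfies $h_\kappa[\mathcal B_d]\subseteq\mathcal K_d(\kappa)$. Moreover,
$$\mathcal U_{d,k}=\{P\in[-1,1]^{d\times d}:h^{-1}[P]\in\mathcal B_d\text{ for all }h\in\mathcal F_k\}.$$

*Proof.* Let $R=\mathbb E(\boldsymbol\varepsilon\boldsymbol\varepsilon^\top)$, and let $V\sim\mathrm U(0,1)$ be independent of $\boldsymbol\varepsilon$. The variables $V_j=\frac12+\varepsilon_j(V-\frac12)$ are uniform, and $(V_i,V_j)$ has copula $\frac{1+R_{ij}}2M+\frac{1-R_{ij}}2W$. Hence they attain $h_\kappa[R]$.

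If $\kappa$ has degree at most $k$, then $h_\kappa\in\mathcal F_k$, which proves "$\supseteq$". Conversely, for $h\in\mathcal F_k$ the map $h\circ\beta$ is a measure of concordance of degree at most $k$, and its compatible set is $h[\mathcal B_d]$. ∎

The inequality $ab\ge a+b-1$ for $a,b\in\{-1,1\}$ gives a necessary condition. Suppose that $P\in h[\mathcal B_d]$ for some $h\in\mathcal F_k$, and that $t=\min\{|P_{il}|,|P_{lj}|\}>0$. Then
$$\operatorname{sgn}(P_{il}P_{lj})\,P_{ij}\ge h\bigl(2h^{-1}(t)-1\bigr).\tag{1}$$

**Example 1 (Three groups).** Let $d\ge3$ and $0\le e\le1/2$. Split the variables into three groups of size at least $\lfloor d/3\rfloor$. Let $P^{(e)}$ have entries $1$ within groups, $1/2$ between groups 1 and 2 and between groups 2 and 3, and $1/2-e$ between groups 1 and 3. For $h\in\mathcal F_k$ and $s=h^{-1}(1/2)$,
$$P^{(e)}\in h[\mathcal B_d]\iff e\le h(s)-h(2s-1).\tag{2}$$
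Necessity is (1). For sufficiency, use one sign per group and let $\{\varepsilon_1\ne\varepsilon_2\}$ and $\{\varepsilon_3\neq\varepsilon_2\}$ each have probability $(1-s)/2$. Varying the overlap of these events makes $\mathbb E(\varepsilon_1\varepsilon_3)$ range over $[2s-1,1]$.

We also have
$$\operatorname{dist}_\infty(P^{(e)})\ge\operatorname{dist}_2(P^{(e)})\ge e/8.\tag{3}$$
Indeed, let $H\in\mathcal H_d$. In every triple with one index from each group, one of the three entries of $P^{(e)}-H$ is at least $e/2$ in absolute value. Averaging over the triples and using $\lfloor d/3\rfloor\ge d/5$ gives $\|P^{(e)}-H\|_2^2\ge e^2/50$.

**Corollary 1 (Degrees one, two and three).** We have $\mathcal U_{d,1}=\mathcal U_{d,2}=\mathcal B_d$, whereas $\mathcal U_{d,3}\subsetneq\mathcal B_d$ for $d\ge3$.

*Proof.* The identity is the only element of $\mathcal F_2$. By (2), $P^{(1/2)}$ lies in $\mathcal B_d$ but not in $h[\mathcal B_d]$ for $h(s)=s^3$. ∎

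### 2.3 The hierarchical defect

For a symmetric matrix $P\in[-1,1]^{d\times d}$ with unit diagonal, define the *defect*
$$\Delta(P)=\max_{i,j,l}\Bigl(\min\{|P_{il}|,|P_{lj}|\}-\bigl(\operatorname{sgn}(P_{il}P_{lj})P_{ij}\bigr)_+\Bigr)\ge0.$$
For example, $\Delta(P^{(e)})=e$. If $\eta\ge\Delta(P)$, then $S_{ij}=|P_{ij}|$ satisfies
$$S_{ij}\ge\min\{S_{il},S_{lj}\}-\eta.\tag{4}$$

**Lemma 1 (Restoring signs).** Let $\eta\ge\Delta(P)$, and let $H$ be proper hierarchical with $H_{ij}\le(S_{ij}-\eta)_+$ for $i\ne j$. Then $\operatorname{dist}_p(P)\le\|S-H\|_p$ for $p\in\{2,\infty\}$.

*Proof.* Choose a representative $l$ in each class of the relation $H_{ij}>0$, and set $D_{ii}=\operatorname{sgn}P_{il}$ for $i$ in that class. Distinct indices in one class satisfy $S_{ij}>\eta$. The definition of $\Delta(P)$ therefore gives $\operatorname{sgn}P_{ij}=D_{ii}D_{jj}$ within classes. Hence $|P_{ij}-(DHD)_{ij}|=S_{ij}-H_{ij}$ for all $i,j$. ∎

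We use two published results on finite spaces.

- (Frink, 1937.) Let $\varrho$ be symmetric, zero on the diagonal and positive off it, with $\varrho_{ij}\le2\max\{\varrho_{il},\varrho_{lj}\}$. Then some metric $m$ satisfies $\varrho/4\le m\le\varrho$.
- (Abraham et al., 2015.) For every finite metric $m$ there is an ultrametric $u\ge m$ such that, for each $\epsilon\in(0,1)$, at most a fraction $\epsilon$ of the pairs has $u_{ij}>C\epsilon^{-1/2}m_{ij}$.

**Proposition 2 (The defect controls the distance).** For $d\ge3$, we have $\operatorname{dist}_2(P)\le C\Delta(P)$ and $\operatorname{dist}_\infty(P)\le C\Delta(P)\log d$.

*Proof.* Fix $\eta>\Delta(P)$ and put $\varrho_{ij}=2^{-S_{ij}/\eta}$ for $i\ne j$. By (4), the two results above apply and provide $m$ and $u$. Define
$$H_{ij}=(-\eta\log_2u_{ij}-3\eta)_+,\qquad i\ne j,$$
and $H_{ii}=1$. Since $u\ge\varrho/4$, we have $H_{ij}\le(S_{ij}-\eta)_+$. Since $u$ is an ultrametric, $H$ is proper hierarchical. Furthermore,
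$$S_{ij}-H_{ij}\le3\eta+\eta\log_2(u_{ij}/m_{ij}).$$
Thus at most a fraction $\epsilon$ of the pairs has $S_{ij}-H_{ij}>C\eta\log(2/\epsilon)$. Integrating over $\epsilon$ bounds $\|S-H\|_2$, and taking $\epsilon=d^{-2}$ bounds $\|S-H\|_\infty$. Apply Lemma 1 and let $\eta\downarrow\Delta(P)$. ∎

## 3 The exact rate for measures of bounded degree

Set $\delta_k=k^{13/14}\,7^{-k/2}$.

**Theorem 1 (Exact order of universal compatibility).** Uniformly in $d\ge3$ and $k\ge1$,
$$\sup_{P\in\mathcal U_{d,k}}\Delta(P)\asymp\delta_k,\qquad\sup_{P\in\mathcal U_{d,k}}\operatorname{dist}_2(P)\asymp\delta_k.$$
The lower bounds are achieved by $P^{(e)}$ with $e=c\delta_k$.

In view of (1) and (2), we must find how flat a polynomial profile can be on an interval $[2s-1,s]$ when $s$ is free to vary.

**Lemma 2 (Flat profiles).** Let $n$ be even and sufficiently large, and let $\epsilon_n=n^{13/14}7^{-n}$.

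1) For every $t\in(C\epsilon_n,1)$ there are $h\in\mathcal F_{2n+1}$ and $s\in[1/2,1)$ with $h(s)=t$ and $h(s)-h(2s-1)\le C\epsilon_n$.
2) If $h\in\mathcal F_{2n+1}$ and $h(s)=1/2$, then $h(s)-h(2s-1)\ge c\epsilon_n$.

*Proof.* For $s\in[1/2,1)$, put $a=(2s-1)^2$ and $b=s^2$, so that $b-a=(1-s)(3s-1)$. The map
$$\xi_s(v)=\frac{2v^2-a-b}{b-a}$$
sends $[2s-1,s]$ onto $[-1,1]$. It satisfies
$$\frac{\xi_s(v)}{\xi_s(0)}=1-\frac{2v^2}{a+b},\qquad\frac{\xi_s(v)}{\xi_s(1)}=1-\frac{2(1-v^2)}{(1-s)(1+5s)}.\tag{5}$$
For $|\xi|\ge1$, let $\Lambda(\xi)=|\xi|+\sqrt{\xi^2-1}$. The derivative of $\log\Lambda$ with respect to $\log|\xi|$ is at least $1$, and it is at most $2$ when $|\xi|\ge2$. Hence
$$\Lambda(\xi')\le\Lambda(\xi)\Bigl|\frac{\xi'}{\xi}\Bigr|\ \ (1\le|\xi'|\le|\xi|),\qquad\Lambda(\xi')\ge\Lambda(\xi)\Bigl|\frac{\xi'}{\xi}\Bigr|^2\ \ (2\le|\xi'|\le|\xi|).\tag{6}$$

The growth rates at the two ends of $[0,1]$ are
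$$\gamma_0(s)=\Lambda(\xi_s(0))=\frac{3s-1}{1-s},\qquad\gamma_1(s)=\Lambda(\xi_s(1))=\Lambda\Bigl(\frac{1+5s}{3s-1}\Bigr).$$
The first is increasing and the second decreasing. At $s=4/5$ both equal $7$, and their logarithmic derivatives are $50/7$ and $-25/21$. Let $s_n=\frac45-\frac3{50}\frac{\log n}n$. A Taylor expansion gives $\gamma_0(s_n)^n\asymp7^nn^{-3/7}$ and $\gamma_1(s_n)^n\asymp7^nn^{1/14}$. Therefore
$$\frac{\gamma_0(s_n)^n}{\sqrt n}\asymp\frac{\gamma_1(s_n)^n}{n}\asymp\frac1{\epsilon_n}.\tag{7}$$

*Part 1).* Let $T_j$ be the Chebyshev polynomial of the first kind, and define
$$h_s(v)=\frac1{Z_s}\int_0^vT_{n/2}(\xi_s(w))^2\,dw,$$
where $Z_s$ is chosen so that $h_s(1)=1$. Then $h_s\in\mathcal F_{2n+1}$ and $h_s(s)-h_s(2s-1)\le1/Z_s$. For $|\xi|\ge1$, we have $\Lambda(\xi)^n/4\le T_{n/2}(\xi)^2\le\Lambda(\xi)^n$.

If $s\le s_n$, then $\xi_s(1)\ge25/7$. By (5), $\xi_s(w)/\xi_s(1)\ge1-4/n$ for $w\in[1-1/n,1]$. So (6) gives
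$$Z_s\ge c\gamma_1(s)^n/n\ge c\gamma_1(s_n)^n/n.$$
If $s\ge s_n$, then $s\ge3/4$ and $|\xi_s(0)|\ge13/5$. Now $\xi_s(w)/\xi_s(0)\ge1-4/n$ for $w\in[0,n^{-1/2}]$, so
$$Z_s\ge c\gamma_0(s)^n/\sqrt n\ge c\gamma_0(s_n)^n/\sqrt n.$$
In both cases $Z_s\ge c/\epsilon_n$ by (7).

The function $s\mapsto h_s(s)$ is continuous and is at most $C\epsilon_n$ at $s=1/2$. It tends to $1$ as $s\uparrow1$, since $1-h_s(s)\le(1-s)\gamma_1(s)^n/Z_s$. Hence it takes every value in $(C\epsilon_n,1)$.

*Part 2).* Write $F=h(s)-h(2s-1)$. If $s\le1/2$, then $F\ge1/2$, so assume $s>1/2$. Since $h'$ is even, $h'(v)=p(\xi_s(v))$ for a polynomial $p$ of degree at most $n$. This polynomial is non-negative on $[-1,1]$, and
$$\int_{-1}^1p(\xi)\,d\xi=\int_{2s-1}^sh'(v)\frac{4v}{b-a}\,dv\le\frac{4F}{b-a}.$$

Expand $p=\sum_{j\le n}c_jU_j$ in Chebyshev polynomials of the second kind. Orthogonality and the bound $|U_j(\xi)|\sqrt{1-\xi^2}\le1$ on $[-1,1]$ give $|c_j|\le4F/(b-a)$. For $|\xi|\ge1$ we have $|U_j(\xi)|=\sum_{i=0}^j\Lambda(\xi)^{j-2i}$. Thus $\sum_{j\le n}|U_j(\xi)|$ is at most $C\Lambda(\xi)^n$ if $\Lambda(\xi)\ge3$, and at most $(n+1)^23^n$ otherwise. Consequently,
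$$h'(v)\le\frac{CF}{b-a}\bigl(4^n+\Lambda(\xi_s(v))^n\bigr),\qquad v\in[0,2s-1]\cup[s,1].\tag{8}$$

Suppose that $s\le s_n$. Then $b-a\ge1/4$. By (5) and (6), $\Lambda(\xi_s(v))\le\gamma_0(s)(1-v^2)$ on $[0,2s-1]$. Therefore
$$\frac12=F+\int_0^{2s-1}h'(v)\,dv\le CF\Bigl(4^n+\frac{\gamma_0(s_n)^n}{\sqrt n}\Bigr).$$

Suppose that $s\ge s_n$. For $v\in[s,1]$, put $x=(1-v)/(1-s)$. By (5) and (6), $\Lambda(\xi_s(v))\le\gamma_1(s)(1-x/3)$. Since $(1-s)/(b-a)\le2$, it follows from (8) that
$$\frac12=\int_s^1h'(v)\,dv\le CF\Bigl(4^n+\frac{\gamma_1(s_n)^n}{n}\Bigr).$$
In both cases (7) gives $F\ge c\epsilon_n$. ∎

*Proof of Theorem 1.* The sets $\mathcal U_{d,k}$ decrease in $k$, and $\Delta$ and $\operatorname{dist}_2$ are at most $1$. We may therefore assume that $k$ is large.

Take the largest even $n$ with $2n+1\le k$, so that $\epsilon_n\asymp\delta_k$. Let $P\in\mathcal U_{d,k}$ and consider a triple with $t=\min\{|P_{il}|,|P_{lj}|\}$. Its contribution to $\Delta(P)$ is at most $t$, and it vanishes if $t=1$ by (1). If $C\epsilon_n<t<1$, it is at most $C\epsilon_n$ by (1) and Lemma 2 1). Hence $\Delta(P)\le C\delta_k$, and Proposition 2 bounds $\operatorname{dist}_2(P)$.

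For the lower bounds, take the smallest even $n$ with $2n+1\ge k$. Lemma 2 2), (2) and Proposition 1 show that $P^{(e)}\in\mathcal U_{d,k}$ for $e=c\delta_k$. Now use $\Delta(P^{(e)})=e$ and (3). ∎

**Corollary 2 (Converse for hierarchical matrices).** Let $d\ge3$. A matrix is compatible with every measure of concordance if and only if it belongs to $\mathcal H_d$. Moreover, $\bigcap_k\mathcal U_{d,k}=\mathcal H_d$, but $\mathcal U_{d,k}\ne\mathcal H_d$ for every $k$.

*Proof.* All claims except the compatibility of signed hierarchical matrices follow from Theorem 1. That claim is the result of Hofert and Koike combined with reflections, and it also has a short direct proof.

A proper hierarchical matrix satisfies $H=\int_0^1(\mathbf 1_{\{H_{ij}>y\}})\,dy$. Each integrand lies in $\mathcal B_d$, as one sees by giving independent symmetric signs to its classes. Hence $\mathcal H_d\subseteq\mathcal B_d$.

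Given $\kappa$, choose an odd non-decreasing right inverse $f$ of $h_\kappa$ with $f(1)=1$. If $P\in\mathcal H_d$, then $f[P]\in\mathcal H_d$. So $P=h_\kappa[f[P]]\in\mathcal K_d(\kappa)$ by Proposition 1. ∎

**Remark 1 (Measures that identify comonotonicity).** The set $\mathcal U_{d,k}$ does not change if we only admit measures that equal $1$ at $M$ alone. Indeed, let $\rho_{\mathrm S}$ be Spearman's rho and $0<\epsilon<1$. Then $(1-\epsilon)\,h\circ\beta+\epsilon\rho_{\mathrm S}$ is such a measure, and its compatible set lies within entrywise distance $2\epsilon$ of the compact set $h[\mathcal B_d]$.

## 4 The maximum norm

Small defects can accumulate along a chain of variables. Call $x_0,\dots,x_L$ a *$t$-chain* if $S_{x_{i-1}x_i}\ge t$ for all $i$. Repeated bisection, as in Gromov (1987), shows that (4) implies
$$S_{x_0x_L}\ge t-\eta\lceil\log_2L\rceil.\tag{9}$$
This accounts for the factor $\log d$ in Proposition 2. For matrices in $\mathcal U_{d,k}$, the factor can be removed up to dimensions that are doubly exponential in $k$.

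**Theorem 2 (Entrywise rate).** For all $d\ge3$ and $k\ge1$,
$$c\delta_k\le\sup_{P\in\mathcal U_{d,k}}\operatorname{dist}_\infty(P)\le C\delta_k\log d.$$
If $\log d\le e^{k/4000}$, the upper bound improves to $C\delta_k$.

We will replace single variables by groups of bounded size. The medians between such groups have an exponentially smaller defect than the original entries. Put
$$\lambda=e^{-k/4000}\delta_k,\qquad\mu=e^{k/4000}\delta_k,\qquad q=3000.$$
For sets $X,Y$ of indices, let $m(X,Y)$ be the lower median of $(S_{xz})_{(x,z)\in X\times Y}$.

**Lemma 3 (Three groups at one level).** Let $k$ be sufficiently large, $P\in\mathcal U_{d,k}$ and $y\in(0,1)$. Let $X,Y,Z$ be sets of $q$ indices each, not necessarily disjoint. Suppose that $S_{xx'}\in[y+\lambda,y+\mu]$ whenever $x\ne x'$ lie in the same one of these sets. If $m(X,Y)\ge y+\lambda$ and $m(Y,Z)\ge y+\lambda$, then $m(X,Z)>y-\lambda$.

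*Proof.* We first construct a matrix that approximates $(\operatorname{sgn}(S_{ij}-y))$ near the level $y$. Let $n=\lfloor(k-1)/4\rfloor$. For $r\in[0,1]$, let $h\in\mathcal F_k$ have derivative proportional to $(v^2-r)^{2n}$. The value $h(\sqrt r)$ depends continuously on $r$ and runs from $0$ to $1$. Choose $r$ with $h(\sqrt r)=y$, and put $\omega=\max\{r,1-r\}\ge1/2$.

For $v\in[0,1]$ and $E=|v^2-r|$,
$$\frac{E^{2n+1}}{16n}\le\Bigl|\int_{\sqrt r}^v(w^2-r)^{2n}\,dw\Bigr|\le E^{2n}.$$
The lower bound comes from the subinterval of length $E/(4n)$ adjacent to $v$. The normalizing integral thus lies between $\omega^{2n+1}/(16n)$ and $\omega^{2n}$. With $\theta=E/\omega$, we obtain
$$\frac{\theta^{2n+1}}{32n}\le|h(v)-y|\le32n\,\theta^{2n}.\tag{10}$$

Define $N_{ij}=7\bigl(h^{-1}(P_{ij})^2-r\bigr)/\omega$. This has the sign of $S_{ij}-y$, and $0\le N_{ii}\le7$. As $k\to\infty$, we have $7\lambda^{1/(2n)}\to e^{-1/2000}$ and $7\mu^{1/(2n)}\to e^{1/2000}$. So for large $k$, uniformly in $y$, (10) gives
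$$|S_{ij}-y|\ge\lambda\Rightarrow|N_{ij}|\ge0.999,\qquad|S_{ij}-y|\le\mu\Rightarrow|N_{ij}|\le1.001.\tag{11}$$
By Proposition 1 and the Schur product theorem, $N_{ij}=\langle a_i,a_j\rangle-7r/\omega$ for vectors $a_i$ with $|a_i|^2=7/\omega\le14$.

We next show that $N$ varies little between any two of the sets. Let $J$ be the matrix of ones. By (11), the block $N_{XX}-J$ has operator norm at most $6+0.001q=0.003q$. Let $\bar a_X$ be the average of the $a_x$, $x\in X$. The Gram matrix of the vectors $a_x-\bar a_X$ is an orthogonal compression of that block. Hence, for every vector $w$,
$$\frac1q\sum_{x\in X}\langle a_x-\bar a_X,w\rangle^2\le0.003\,|w|^2.$$
The same holds for $Y$ and $Z$. Denote by $\bar N_{XY}$ the mean of $N$ over $X\times Y$. Then
$$N_{xz}-\bar N_{XY}=\langle a_x-\bar a_X,a_z\rangle+\langle\bar a_X,a_z-\bar a_Y\rangle.$$
The two terms are uncorrelated for uniform $(x,z)\in X\times Y$. The variance of $N$ on $X\times Y$ is therefore at most $2\cdot14\cdot0.003<0.29^2$, and likewise for the other pairs of sets.

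Suppose that $m(X,Z)\le y-\lambda$. A mean and a median differ by at most one standard deviation. So (11) yields $\bar N_{XY},\bar N_{YZ}\ge0.7$ and $\bar N_{XZ}\le-0.7$. Also $\bar N_{XX},\bar N_{YY},\bar N_{ZZ}\le1.003$. It follows that
$$|\bar a_X-2\bar a_Y+\bar a_Z|^2=\bar N_{XX}+4\bar N_{YY}+\bar N_{ZZ}-4\bar N_{XY}-4\bar N_{YZ}+2\bar N_{XZ}\le6.018-7<0,$$
a contradiction. ∎

*Proof of Theorem 2.* The first statement follows from Theorem 1 and Proposition 2. For the second, we may assume that $k$ is large. Let $P\in\mathcal U_{d,k}$, and choose an absolute constant $C_1\ge6$ with $\eta=C_1\delta_k\ge\Delta(P)$. Then
$$2\lambda\lceil\log_2d\rceil\le\eta,\qquad(3q+5)\eta\le\mu.$$
We claim that every $t$-chain satisfies
$$S_{x_0x_L}\ge t-(3q+7)\eta.\tag{12}$$
Suppose that a chain violates (12). Removing loops, we may assume $L<d$. Put $t_1=t-(3q+3)\eta$, so that $0\le S_{x_0x_L}<t_1-4\eta$.

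*Construction of the groups.* Fix $i$. By (4), one of the two endpoints $x$ has $S_{x_ix}<t-3q\eta$. Walk along the chain from $x_i$ to that endpoint. Each step lowers $\min\{S_{x_i\,\cdot},t\}$ by at most $\eta$. For $a=1,\dots,q$, the first point $z_a$ with $S_{x_iz_a}<t-3a\eta$ therefore has $S_{x_iz_a}\ge t-(3a+1)\eta$.

If $a<a'$ and $S_{z_az_{a'}}\ge t$, then (4) gives $S_{x_iz_{a'}}\ge t-(3a+2)\eta$, which is false. Thus $X_i=\{z_1,\dots,z_q\}$ has $q$ elements, and
$$t_1+\eta\le S_{zz'}<t\qquad\text{for distinct }z,z'\in X_i.$$
Applying (9) to $z,x_{i-1},x_i,z'$ shows that $S\ge t_1$ on $X_{i-1}\times X_i$. Applying it to $x_0,z,z',x_L$ shows that $S<t_1-2\eta$ on $X_0\times X_L$.

*The chain of medians.* Let $A_{ij}$ be $m(X_i,X_j)$ truncated to the interval $[t_1-2\eta,t_1]$. Then
$$A_{ij}\ge\min\{A_{il},A_{lj}\}-2\lambda.$$
Otherwise, take $y=\min\{A_{il},A_{lj}\}-\lambda$. This gives $t_1-2\eta<y-\lambda$ and $y+\lambda\le t_1$, so $y\in(0,1)$ and $[t_1+\eta,t]\subseteq[y+\lambda,y+\mu]$. It also gives $m(X_i,X_l),m(X_l,X_j)\ge y+\lambda$ and $m(X_i,X_j)\le y-\lambda$, contradicting Lemma 3.

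Since $A_{i-1,i}=t_1$ for all $i$, inequality (9) for $A$ yields
$$A_{0L}\ge t_1-2\lambda\lceil\log_2L\rceil\ge t_1-\eta.$$
But $A_{0L}=t_1-2\eta$. This proves (12).

*The approximating matrix.* Let $S^*_{ij}$ be the largest $t\le1$ for which a $t$-chain joins $i$ and $j$. Then $S^*$ is proper hierarchical, and $S\le S^*\le S+(3q+7)\eta$ entrywise by (12). Apply Lemma 1 with $H_{ij}=(S^*_{ij}-(3q+8)\eta)_+$ for $i\ne j$. This gives $\operatorname{dist}_\infty(P)\le(3q+8)\eta$. ∎

## 5 Positive semi-definite measures of concordance

Call $\kappa$ *positive semi-definite* if all matrices in $\mathcal K_d(\kappa)$ are positive semi-definite, for every $d$. Transformed rank correlations, Kendall's tau and Gini's gamma have this property; see Hofert and Koike (2019) and Koike and Hofert (2020).

Let $\mathcal U^+_{d,k}$ be the set of matrices compatible with all positive semi-definite measures of degree at most $k$. Let $\mathcal F_k^+$ consist of the members of $\mathcal F_k$ with non-negative coefficients. The next proof is an argument of the type used by Schoenberg (1942).

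**Proposition 3 (Characterization of $\mathcal U^+_{d,k}$).** We have $\mathcal U^+_{d,k}=\bigcap_{h\in\mathcal F_k^+}h[\mathcal B_d]$.

*Proof.* If $h\in\mathcal F_k^+$, then $h\circ\beta$ is positive semi-definite by the Schur product theorem. This proves "$\subseteq$".

Conversely, let $\kappa$ be positive semi-definite with $h_\kappa(s)=\sum_{j\le k}a_js^j$. The matrix $R=(x^\top x'/n)_{x,x'\in\{-1,1\}^n}$ lies in $\mathcal B_{2^n}$, so $h_\kappa[R]$ is positive semi-definite by Proposition 1. Its eigenvalue for the eigenvector $x\mapsto x_1\cdots x_j$ is
$$\sum_x h_\kappa\Bigl(\frac1n\sum_{i=1}^nx_i\Bigr)x_1\cdots x_j=2^nn^{-j}\bigl(j!\,a_j+o(1)\bigr),\qquad n\to\infty.$$
Hence $a_j\ge0$, and Proposition 1 gives "$\supseteq$". ∎

**Theorem 3 (Exact order for positive semi-definite measures).** Uniformly in $d\ge3$ and $k\ge2$,
$$\sup_{P\in\mathcal U^+_{d,k}}\Delta(P)\asymp\frac{\log k}k,\qquad\sup_{P\in\mathcal U^+_{d,k}}\operatorname{dist}_2(P)\asymp\frac{\log k}k.$$
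In particular, $\bigcap_k\mathcal U^+_{d,k}=\mathcal H_d$.

*Proof.* For the upper bounds, we may assume that $k$ is odd and at least $3$. Put $s=1-(\log k)/k$, so that $s^k\le1/k$. Consider a triple with $t=\min\{|P_{il}|,|P_{lj}|\}$.

If $t<s^k$, its contribution to $\Delta(P)$ is at most $1/k$. If $t>s$, then (1) for the identity profile bounds it by $1-t\le(\log k)/k$. Otherwise, some convex combination $h$ of $v$ and $v^k$ has $h(s)=t$. Then (1) bounds the contribution by
$$h(s)-h(2s-1)\le1-s+s^k\le(1+\log k)/k.$$
Proposition 2 gives the corresponding bound on $\operatorname{dist}_2$.

For the lower bounds, let $h(v)=\sum_ja_jv^j\in\mathcal F_k^+$ and $h(s)=1/2$. Then $s\ge1/2$ and $0\le2s-1\le s^2$. Hence
$$h(s)-h(2s-1)\ge\sum_ja_js^j(1-s^j)\ge\tfrac12\max\{1-s,s^k\}.$$
If $1-s\le(\log k)/(4k)$, then $s^k\ge k^{-1/2}$. The last expression is therefore always at least $e=(\log k)/(8k)$. By (2), $P^{(e)}\in\mathcal U^+_{d,k}$. We conclude with $\Delta(P^{(e)})=e$ and (3). ∎

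For this class of measures, the accumulation of defects along chains does occur.

**Proposition 4 (A power-law matrix).** For all $d\ge3$ and $k\ge1$, the matrix $P_{ij}=(1+|i-j|)^{-1/k}$ belongs to $\mathcal U^+_{d,k}$, and
$$\operatorname{dist}_\infty(P)\ge\tfrac12\bigl(2^{-1/k}-d^{-1/k}\bigr).$$
In particular, $\sup_d\sup_{P\in\mathcal U^+_{d,k}}\operatorname{dist}_\infty(P)\ge1/4$ for every $k$.

*Proof.* Let $h\in\mathcal F_k^+$. On $(0,1]$ we have $h(s)\le sh'(s)$ and $sh''(s)\le(k-1)h'(s)$. Thus $hh''\le(k-1)(h')^2$, which implies that $h^{-k}$ is convex. The inverse of the decreasing function $h^{-k}-1$ is
$$\varphi(x)=h^{-1}\bigl((1+x)^{-1/k}\bigr),\qquad x\ge0.$$
It is convex and decreases from $1$ to $0$. As in Pólya (1949), $\varphi$ is therefore a probability mixture of the functions $(1-x/\ell)_+$, $\ell>0$.

Each matrix $((1-|i-j|/\ell)_+)$ lies in $\mathcal B_d$: give independent symmetric signs to the cells of a uniformly shifted grid of mesh $\ell$. Hence $h^{-1}[P]\in\mathcal B_d$, and Proposition 3 applies.

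Finally, every $H\in\mathcal H_d$ satisfies $|H_{1d}|\ge\min_i|H_{i,i+1}|$. Since $P_{i,i+1}=2^{-1/k}$ and $P_{1d}=d^{-1/k}$, the distance bound follows. ∎

## 6 Conclusion and discussion

The class of hierarchical matrices found by Hofert and Koike can be enlarged only by sign changes if compatibility with every measure of concordance is required; see Corollary 2. Bounding the degree by two admits the whole cut polytope. For $d\ge3$, bounding it by $k$ admits root mean square deviations from the signed hierarchical matrices of order exactly $k^{13/14}7^{-k/2}$; see Theorem 1. Positive semi-definite measures leave more room, of order $(\log k)/k$; see Theorem 3. In both cases, a block matrix with three groups already achieves the worst order.

Our results for the maximum norm are less complete. Theorem 2 gives the exact order only when $\log d\le e^{k/4000}$, and we have not optimized this constant. We do not know whether $\operatorname{dist}_\infty(P)\le C\delta_k$ holds on $\mathcal U_{d,k}$ in all dimensions. By Proposition 4, any proof of such a bound must use measures that are not positive semi-definite.
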